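# The exact top speed of underactuated surface ships with non-diagonal inertia/damping matrices under constant thrust

Claude

*Autonomous unpublished manuscript*

**Abstract:** This work asks whether a straight course is the fastest one for an underactuated surface ship with non-diagonal inertia and linear damping matrices. For constant surge force and unrestricted yaw moment, the supremum of the long-run speed over all steering histories is found in closed form. When it exceeds the straight-line speed, an explicit weaving controller approaches it from every initial state, and the speed lost to a large yaw-moment bound $N$ is of exact order $N^{-1/3}$. Under three explicit inequalities on the hull, the straight course is optimal if and only if the forward thrust is at least a critical value. That value is the same for every $N>0$ and vanishes for diagonal ships. For variable thrust, a critical value is bounded on both sides under two hull inequalities.

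## 1. Introduction

Off-diagonal inertia and damping terms are usually treated in ship control as a complication to be compensated. This has been done for tracking and way-point maneuvering [2,3], for full state stabilization and tracking by Ma [1], and recently for stabilization in polar coordinates [4]. Optimal ship maneuvers have been computed numerically [5], and time-optimal extremals of fully actuated vehicles have been studied by the maximum principle [6]. It is also known, for related models of swimming bodies, that an oscillating rotor can produce propulsion [7,8]. To our knowledge, however, neither the greatest speed obtainable by steering nor the exact condition for optimality of the straight course is known for the model of [1].

Here both are determined for constant thrust. The off-diagonal terms enter through a single speed $H$. An exact dissipation identity bounds the distance covered under every steering history, with no smallness or periodicity assumption, and an explicit controller shows that the bound is sharp. Bounding long-run averages by a storage function is a standard device [9]; the contribution is a function for which the bound is exact.

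Section 2 states the problem and Section 3 derives the top speed. Section 4 treats the straight course, bounded yaw moments and variable thrust. Section 5 evaluates the formulas for two ships, and Section 6 gives conclusions.

**Notations:** We write $C=\cos\psi$, $S=\sin\psi$, $\mathbf e=(C,S)^T$, $\mathbf n=(-S,C)^T$, and $|\cdot|$ for the Euclidean norm. The letters $K,K_1,K_2$ denote positive constants depending only on the ship and its constant thrust. The value of $K$ may change between occurrences.

## 2. Problem formulation

As in [1], the position $\mathbf P=(x,y)^T$, heading $\psi$ and body velocity $\mathbf v=(u,v,r)^T$ satisfy

$$\dot{\mathbf P}=u\mathbf e+v\mathbf n,\qquad \dot\psi=r,\qquad \mathbf M\dot{\mathbf v}+\mathbf C(\mathbf v)\mathbf v+\mathbf D\mathbf v=(\tau_u,0,\tau_r)^T, \tag{1}$$

where

$$\mathbf M=\begin{bmatrix}m_{11}&0&0\\0&m_{22}&m_{23}\\0&m_{23}&m_{33}\end{bmatrix},\qquad 
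\mathbf D=\begin{bmatrix}d_{11}&0&0\\0&d_{22}&d_{23}\\0&d_{32}&d_{33}\end{bmatrix},$$

$$\mathbf C(\mathbf v)=\begin{bmatrix}0&0&-m_{22}v-m_{23}r\\0&0&m_{11}u\\m_{22}v+m_{23}r&-m_{11}u&0\end{bmatrix}.$$

We assume only that $\mathbf M$ is positive definite and $d_{11},d_{22}>0$. Define

$$U=\frac{\tau_u}{d_{11}},\quad H=\frac{d_{22}}{m_{11}}\left(\frac{m_{23}}{m_{22}}-\frac{d_{23}}{d_{22}}\right),\quad \sigma=\frac{m_{11}d_{22}}{m_{22}d_{11}},\quad \varepsilon=1-\frac{d_{11}}{d_{22}},\quad B=\varepsilon(H-U). \tag{2}$$

The speed $H$ is positive when the centre of lateral inertia lies ahead of the centre of lateral resistance. It vanishes for a diagonal ship.

A *motion* is a solution of (1) on $[0,\infty)$, from any initial state, with measurable, locally bounded inputs. Its *mean speed* is

$$\limsup_{T\to\infty}|\mathbf P(T)-\mathbf P(0)|/T.$$

Except in Theorem 4, $\tau_u$ is constant. Let $V_N$ be the supremum of the mean speed over motions with $|\tau_r|\le N$, where $N=\infty$ means no bound. The straight run $\mathbf v=(U,0,0)^T$, $\tau_r=0$ shows that $V_N\ge|U|$.

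The problem is: *compute $V_\infty$, decide when $V_N=|U|$, and find how fast $V_N$ approaches $V_\infty$.*

In the proofs, the time unit is chosen so that $d_{11}=m_{11}$. This multiplies all speeds by one factor, rescales $N$, and preserves $\sigma$ and $\varepsilon$. Put

$$a=\frac{m_{23}}{m_{22}},\qquad c=\frac{m_{11}}{m_{22}}=(1-\varepsilon)\sigma,\qquad w=\frac{v+ar}{c}.$$

The dynamic equations become

$$\dot u=rw+U-u,\qquad \dot w=-(u-H)r-\sigma w, \tag{3}$$

$$\tau_r=J\dot r+g_1r+(g_2+g_3u)w, \tag{4}$$

with $J=m_{33}-am_{23}>0$, $g_1=d_{33}-a(d_{23}+d_{32})+a^2d_{22}$, $g_2=c(d_{32}-ad_{22})$ and $g_3=m_{11}(1-c)$.

## 3. Top speed

We first reduce the ship to a planar system driven by its heading. Set

$$\mathbf k=(u-H)\mathbf e+w\mathbf n,\qquad \mathbf Q=\mathbf P+a\mathbf e+(1-\varepsilon)\mathbf k,\qquad \mathbf A=\mathbf e\mathbf e^T+\sigma\mathbf n\mathbf n^T.$$

Since $\dot{\mathbf e}=r\mathbf n$ and $\dot{\mathbf n}=-r\mathbf e$, equations (1) and (3) give, even for variable $U$,

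$$\dot{\mathbf k}=(U-H)\mathbf e-\mathbf A\mathbf k,\qquad \dot{\mathbf Q}=\big[U+\varepsilon(H-U+\mathbf k\cdot\mathbf e)\big]\mathbf e. \tag{5}$$

The least eigenvalue of $\mathbf A$ is $\gamma=\min\{1,\sigma\}$, so

$$|\mathbf k(t)|\le|\mathbf k(0)|\exp(-\gamma t)+\sup|U-H|/\gamma. \tag{6}$$

Thus $u$, $w$ and $\mathbf Q-\mathbf P$ are bounded independently of the steering. By (4), solutions exist for all positive times, and every heading with locally Lipschitz derivative is produced by some yaw moment.

**Remark 1.** The shift by $a\mathbf e$ is the usual one [2,3]. The point $\mathbf Q$ is the zero-sideslip point of Pettersen and Krstić [4]. The cascade variable $z$ of [1] is a linear combination of $\mathbf Q\cdot\mathbf n$ and $\psi$.

Consider the auxiliary system

$$\dot{\mathbf z}=\mathbf e-\mathbf A\mathbf z,\qquad \xi=1-\mathbf z\cdot\mathbf e,\qquad \eta=-\mathbf z\cdot\mathbf n. \tag{7}$$

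**Lemma 1.** For any motion and any solution of (7) with the same heading,

$$\mathbf P(T)-\mathbf P(0)=\int_0^T(U+B\xi)\,\mathbf e\,dt+O(1).$$

The error is bounded in terms of the ship, $U$, $\mathbf v(0)$ and $|\mathbf z(0)|$ only.

**Proof.** The vector $\tilde{\mathbf k}=\mathbf k-(U-H)\mathbf z$ satisfies $\dot{\tilde{\mathbf k}}=-\mathbf A\tilde{\mathbf k}$, so $\int_0^\infty|\tilde{\mathbf k}|dt\le|\tilde{\mathbf k}(0)|/\gamma$. By (5), $\dot{\mathbf Q}=(U+B\xi+\varepsilon\tilde{\mathbf k}\cdot\mathbf e)\mathbf e$. Integrate and use the bound on $\mathbf Q-\mathbf P$. □

The top speed will be shown to equal

$$V^*=\max_{|q|\le1}f(q),\qquad f(q)=q\big[U+B(1-p(q))\big],\qquad p(q)=\frac{q^2}{q^2+\sigma(1-q^2)}. \tag{8}$$

As $f(\pm1)=\pm U$, we have $V^*\ge|U|$. If $V^*>|U|$, take a maximizer $q_0=\cos\theta$. Then $0<\theta<\pi$ and $q_0\ne0$, and we define

$$p_0=p(q_0),\quad \rho=1-p_0+\sigma p_0,\quad \mathbf z^*=(p_0/q_0,\,0)^T,\quad \tilde{\mathbf z}=\mathbf z-\mathbf z^*,\quad \chi=\frac{C-q_0}{2q_0}.$$

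**Lemma 2.** Let $U,B$ be any real numbers with $V^*>|U|$. Then $Bq_0>0$ and $4p_0\rho>1$. For every continuous heading, the function $\Phi=\frac12Bq_0|\mathbf z-2\mathbf z^*|^2$ satisfies along (7)

$$(U+B\xi)C+\dot\Phi=V^*-W, \tag{9}$$

$$W=Bq_0\big[(\tilde{\mathbf z}\cdot\mathbf e+\chi)^2+\sigma(\tilde{\mathbf z}\cdot\mathbf n)^2+(4p_0\rho-1)\chi^2\big].$$

In particular,

$$K^{-1}E\le W\le KE,\qquad E:=|\tilde{\mathbf z}|^2+(C-q_0)^2. \tag{10}$$

**Proof.** Since $Bq_0(1-p_0)=V^*-Uq_0>0$, we have $Bq_0>0$. The definition of $p$ gives

$$\rho q_0^2=\sigma p_0,\qquad \sigma p_0\sin^2\theta=(1-p_0)q_0^2,\qquad qp'=2p(1-p+\sigma p). \tag{11}$$

Hence $f'(q)=U-BY(p(q))$, where

$$Y(p)=2\sigma p^2-(1-p)(1-2p)=2(\sigma-1)p^2+3p-1.$$

The condition $f'(q_0)=0$ yields

$$U=B\big[2p_0\rho-(1-p_0)\big],\qquad V^*=2Bq_0p_0\rho,\qquad (V^*)^2=4B^2\sigma p_0^3\rho. \tag{12}$$

Substituting $\sigma p_0=\rho-(1-p_0)$, we find

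$$(V^*)^2-U^2=B^2(1-p_0)^2(4p_0\rho-1),$$

so $4p_0\rho>1$.

From $\mathbf z=(1-\xi)\mathbf e-\eta\mathbf n$ and $\dot{\mathbf z}=\xi\mathbf e+\sigma\eta\mathbf n$ we obtain

$$\dot\Phi=Bq_0(\xi-\xi^2-\sigma\eta^2)-2Bp_0(\xi C-\sigma\eta S).$$

After completing squares, the left side of (9) equals

$$\Lambda(C)-Bq_0\left[\left(\xi-\frac{(1-2p_0)C+q_0}{2q_0}\right)^2+\sigma\left(\eta-\frac{p_0S}{q_0}\right)^2\right],$$

where

$$\Lambda(C)=UC+\frac{B}{4q_0}\Big[\big((1-2p_0)C+q_0\big)^2+4\sigma p_0^2(1-C^2)\Big].$$

The two completed squares are $(\tilde{\mathbf z}\cdot\mathbf e+\chi)^2$ and $(\tilde{\mathbf z}\cdot\mathbf n)^2$. By (11), $\Lambda(q_0)=f(q_0)=V^*$. Moreover, $\Lambda'(q_0)=U-BY(p_0)=0$, and the leading coefficient of $\Lambda$ is $-B(4p_0\rho-1)/(4q_0)$. Therefore

$$\Lambda(C)=V^*-Bq_0(4p_0\rho-1)\chi^2,$$

which proves (9). Finally, $W$ is a positive definite quadratic form in $(\tilde{\mathbf z}\cdot\mathbf e,\tilde{\mathbf z}\cdot\mathbf n,\chi)$, which gives (10). □

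Identity (9) suggests alternating between the headings $\pm\theta$. For $0<\ell\le1$ and $j=0,1,\dots$, define

$$\psi_d(j\ell+s)=(-1)^j\theta\begin{cases}-\cos(\pi s/\ell^3),&0\le s\le\ell^3,\\ 1,&\ell^3\le s\le\ell.\end{cases}$$

This function is $C^1$, with $|\dot\psi_d|\le\pi^2\ell^{-3}$ and $|\ddot\psi_d|\le\pi^3\ell^{-6}$. We call the intervals $[j\ell,j\ell+\ell^3]$ *turns*. With gains $\kappa_1,\kappa_2>0$, take

$$\tau_r=J\big[\ddot\psi_d-\kappa_1(\psi-\psi_d)-\kappa_2(r-\dot\psi_d)\big]+g_1r+(g_2+g_3u)w. \tag{13}$$

**Theorem 1.** For every ship (1) and every constant thrust, $V_\infty=V^*$. More precisely:

(i) Every motion satisfies $|\mathbf P(T)-\mathbf P(0)|\le V^*T+K_0$ for all $T\ge0$, where $K_0$ depends only on the ship, $U$ and $\mathbf v(0)$.

(ii) If $V^*>|U|$, the control law (13) gives, from every initial state,

$$\liminf_{T\to\infty}x(T)/T\ge V^*-K\ell^2.$$

(iii) If $V^*>|U|$, then

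$$V^*=2|B|\sqrt{\sigma p_0^3(1-p_0+\sigma p_0)},\qquad p_0=\frac{2(1+U/B)}{3+\sqrt{9+8(\sigma-1)(1+U/B)}}. \tag{14}$$

**Proof.** (i) Fix $T$, rotate the Earth-fixed axes so that the displacement points along the positive $x$-axis, and take $\mathbf z(0)=0$. If $V^*>|U|$, then $\Phi\ge0$ and its initial value is $2Bp_0^2/q_0\le2|B|/\gamma$. Integration of (9) gives

$$\int_0^T(U+B\xi)C\,dt\le V^*T+2|B|/\gamma. \tag{15}$$

For the remaining case, keep $U$, $\sigma$ and the heading fixed, and regard $B$ as a free parameter. The function $V^*(B)$ is convex, attains its minimum $|U|$ at zero, and tends to infinity with $|B|$. It therefore equals $|U|$ on a compact interval $[B_-,B_+]$. Inequality (15) holds outside this interval, and by continuity at its endpoints. Its left side is affine in $B$, so throughout the interval it is at most $|U|T+2\max|B_\pm|/\gamma$. Lemma 1 now proves (i) in both cases.

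(ii) Under (13), $\psi-\psi_d\to0$. We have

$$\dot{\tilde{\mathbf z}}=-\mathbf A\tilde{\mathbf z}+\mathbf F(\psi),\qquad \mathbf F=\mathbf e-\mathbf A\mathbf z^*,\qquad \mathbf F(\pm\theta)=(0,\pm F_0)^T, \tag{16}$$

where $F_0=\rho\sin\theta>0$; the last equality follows from (11).

Let $\mathbf G(0)=0$ and $\dot{\mathbf G}=(0,(-1)^jF_0)^T$ on $(j\ell,(j+1)\ell)$, so that $|\mathbf G|\le F_0\ell$. Then

$$\frac{d}{dt}(\tilde{\mathbf z}-\mathbf G)=-\mathbf A(\tilde{\mathbf z}-\mathbf G)-\mathbf A\mathbf G+\big(\mathbf F(\psi_d)-\dot{\mathbf G}\big)+o(1).$$

The third term is bounded by $K$ and vanishes outside the turns. Consequently,

$$\limsup_{t\to\infty}|\tilde{\mathbf z}|\le K\ell+\frac{K\ell^3}{1-\exp(-\gamma\ell)}\le K\ell.$$

The turns occupy a fraction $\ell^2$ of the time, and $C-q_0\to0$ outside them. By (10), the upper time average of $W$ is at most $K\ell^2$. Since $\Phi$ is bounded, (9) and Lemma 1 prove (ii). Together with (i) and the straight run, this shows that $V_\infty=V^*$.

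(iii) We have $Y(p_0)=U/B$. Since $f''(q_0)\le0$ and $Bp'(q_0)>0$, we also have $Y'(p_0)\ge0$. This selects the root displayed in (14), and (12) gives $V^*$. □

**Remark 2.** With the propeller stopped, $V^*=|\varepsilon H|\max_{0\le q\le1}q(1-p(q))$. The yaw moment alone therefore gives a positive mean speed exactly when $H\ne0$ and $d_{11}\ne d_{22}$. That speed stays bounded however large the moment is.

## 4. Optimality of the straight course

We now decide when the straight run can be beaten, and how much yaw moment this requires. Exchanging bow and stern changes the signs of $U$, $H$ and $B$, so it suffices to treat $U\ge0$.

**Theorem 2.** Let $U\ge0$ be constant. Put $\beta=1/(2\sigma)$ if $\sigma\ge1/4$, and $\beta=2(\sigma^{-1/2}-1)$ otherwise.

(i) $V_\infty=U$ if and only if $-2(1+\sigma^{-1/2})U\le B\le\beta U$.

(ii) If $2\sigma B>U$, then $V_N>U$ for every $N>0$.

(iii) Suppose $d_{22}\ge d_{11}$, $\sigma\ge1/4$ and $H\ge0$. Then, for each $N\in(0,\infty]$,

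$$V_N=U\quad\Longleftrightarrow\quad U\ge U_c:=\frac{2\sigma\varepsilon}{1+2\sigma\varepsilon}H. \tag{17}$$

**Proof.** (i) By Theorem 1, the condition is that $Bq(1-p(q))\le U(1-q)$ for all $0<|q|<1$. With $s=q/(1+q)$,

$$\frac{1-q}{q(1-p(q))}=\frac s\sigma+\frac1s-2.$$

For $0<q<1$, $s$ ranges over $(0,1/2)$, and the infimum of this expression is $\beta$. For $-1<q<0$, $s$ ranges over $(-\infty,0)$, and the supremum is $-2(1+\sigma^{-1/2})$. These give the two inequalities.

(ii) Take $\psi=\delta\sin\omega t$, with $\omega$ fixed and $\delta$ small. Let $\mathbf z$ be the periodic solution of the exponentially stable system (7), and consider the motion with $\mathbf k=(U-H)\mathbf z$. Then

$$\dot\xi=-\xi+r\eta,\qquad \dot\eta=-\sigma\eta+r(1-\xi).$$

The identity $\frac12\frac{d}{dt}(\xi^2+\eta^2)=-\xi^2-\sigma\eta^2+r\eta$ gives $(\xi,\eta)=O(\delta)$. The two equations then give $\xi=O(\delta^2)$ and $\eta=\eta_1+O(\delta^3)$, where $\eta_1$ is the periodic solution of $\dot\eta_1=-\sigma\eta_1+r$. Denoting averages over a period by angle brackets,

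$$\langle\xi\rangle=\langle r\eta\rangle=\frac{\delta^2\sigma\omega^2}{2(\sigma^2+\omega^2)}+O(\delta^4),$$

$$\langle(U+B\xi)C\rangle=U+\frac{\delta^2}{4}\left(\frac{2\sigma B\omega^2}{\sigma^2+\omega^2}-U\right)+O(\delta^4).$$

Choose $\omega$ so that the coefficient of $\delta^2$ is positive. Since $w=(H-U)\eta$, equation (4) gives $\tau_r=O(\delta)$. For small $\delta$ the moment bound holds and, by Lemma 1, the mean speed exceeds $U$.

(iii) Here $0\le\varepsilon<1$ and $B\ge-U$. The condition in (i) thus reduces to $2\sigma B\le U$, which is $U\ge U_c$. If it holds, $U\le V_N\le V_\infty=U$. Otherwise (ii) applies. □

**Remark 3.** If $H=0$ and $d_{22}\ge d_{11}$, part (i) shows that the straight course is always optimal. For ships with $d_{22}\ge d_{11}$, any gain is therefore due to the off-diagonal terms.

**Theorem 3.** Suppose the thrust is constant and $V^*>|U|$. Then, for all $N\ge1$,

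$$K^{-1}N^{-1/3}\le V^*-V_N\le KN^{-1/3}.$$

**Proof.** For the upper bound, use (13) with $\psi\equiv\psi_d$ and $\mathbf k(0)=0$. By (4) and (6), $|\tau_r|\le K\ell^{-6}$. For $N\ge K$, choose $\ell=(K/N)^{1/6}$ and apply Theorem 1(ii). Enlarging the constant covers smaller $N$.

For the lower bound, take any motion with $|\tau_r|\le N$ and any orientation of the axes, and let $\mathbf z(0)=0$. By (4) and (6), after a time depending only on $|\mathbf k(0)|$ and the ship,

$$|\ddot\psi|\le K_1(N+|\dot\psi|).$$

Set $\ell=N^{-1/6}$. We claim that every subsequent interval of length $2\ell$ contributes at least $K^{-1}\ell^3$ to $\int E\,dt$. Shift time so that the interval is $[0,2\ell]$.

*Case 1: $S$ has no zero on $[0,\ell]$.* Suppose $S>0$; the other sign is symmetric. Then

$$|S-\sin\theta|=\frac{|C^2-q_0^2|}{S+\sin\theta}\le\frac{2|C-q_0|}{\sin\theta}.$$

Since $\mathbf F$ is polynomial in $(C,S)$, equation (16) gives $|\dot{\tilde z}_2-F_0|\le K_2\sqrt E$. Multiplying by $t(\ell-t)$ and integrating by parts,

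$$\frac{F_0\ell^3}{6}\le(1+K_2)\ell\int_0^\ell\sqrt E\,dt\le(1+K_2)\ell^{3/2}\left(\int_0^\ell E\,dt\right)^{1/2}.$$

This proves the claim in Case 1.

*Case 2: $S(t_0)=0$ for some $t_0\in[0,\ell]$.* Put $\phi(s)=\psi(t_0+\ell^3s)$ for $0\le s\le1$. Then $|\phi''|\le K_1(1+|\phi'|)$. With $R=1+|\phi'(0)|$ and $L=\exp K_1$, it follows that

$$R/L\le1+|\phi'|\le RL.$$

If $R\le4\pi L$, then $|\cos\phi-q_0|\ge1-|q_0|-4\pi L^2s$, so

$$\int_0^1(\cos\phi-q_0)^2ds\ge\frac{(1-|q_0|)^3}{12\pi L^2}.$$

If $R>4\pi L$, then $|\phi'|\ge R/(2L)>2\pi$. Thus $\phi$ is monotone and completes at least $R/(8\pi L)$ full revolutions. Over each revolution, $\int(\cos\phi-q_0)^2|d\phi|\ge\pi$. Since $|\phi'|\le RL$,

$$\int_0^1(\cos\phi-q_0)^2ds\ge\frac{1}{8L^2}.$$

Returning to the variable $t$ proves the claim in Case 2.

By (10), $\int_0^TW\,dt\ge K^{-1}\ell^2T-O(1)$, uniformly in the orientation of the axes. For each $T$, align the $x$-axis with the displacement. Lemmas 1 and 2 give

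$$|\mathbf P(T)-\mathbf P(0)|\le(V^*-K^{-1}N^{-1/3})T+O(1).\qquad\square$$

**Remark 4.** The exponent balances the cost of a turn against the cubic cost of holding one heading. The same balance selects the period of the microstructures studied by Müller [10].

Finally, we let the thrust vary and reverse. For $\bar U\ge0$, let $\hat V(\bar U)$ be the supremum of the mean speed over motions with $|U(t)|\le\bar U$ and unrestricted yaw moment.

**Theorem 4.** Suppose $d_{22}\ge d_{11}$ and $\sigma\ge1/2$. There is a number $\hat U_c$ such that $\hat V(\bar U)=\bar U$ if and only if $\bar U\ge\hat U_c$, and

$$\frac{2\sigma\varepsilon}{1+2\sigma\varepsilon}|H|\le\hat U_c\le|H|\max\left\{1,\frac{\sigma\varepsilon}{c+\sqrt{2\sigma-1}}\right\}. \tag{18}$$

**Proof.** Put $\nu=\sqrt{2\sigma-1}$, $\mu=\sigma\varepsilon/(\sigma+\nu)\in[0,1)$, $s=\mathbf k\cdot\mathbf e$ and $\mathbf Z=\mathbf Q+(\varepsilon-\mu)\mathbf k$. By (5),

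$$\dot{\mathbf Z}=\big[U-\mu(U-H)\big]\mathbf e+\mu(s\mathbf e-\nu w\mathbf n).$$

Since $(s^2+\nu^2w^2)(s^2+w^2)\le(s^2+\sigma w^2)^2$, equation (5) also gives, almost everywhere,

$$\frac{d}{dt}|\mathbf k|\le|U-H|-\sqrt{s^2+\nu^2w^2}.$$

Consequently,

$$|\dot{\mathbf Z}|+\mu\frac{d}{dt}|\mathbf k|\le|U-\mu(U-H)|+\mu|U-H|=\max\{|U|,\,|(1-2\mu)U+2\mu H|\}.$$

The last expression is at most $\bar U$ whenever $\bar U\ge|H|\max\{1,\mu/(1-\mu)\}$, which is the right side of (18). Since $\mathbf k$ and $\mathbf Z-\mathbf P$ are bounded, $\hat V(\bar U)=\bar U$ in that range. If $H=0$, this holds for all $\bar U$.

For a given heading, (5) is linear in $(\mathbf k,\mathbf Q,U,H)$. Let $0\le\bar U_1<\bar U_2$, $\lambda=\bar U_1/\bar U_2$ and $|U|\le\bar U_2$. Split

$$(U,H)=(\lambda U,H)+((1-\lambda)U,0).$$

The first part generates a motion of the same ship, and the second obeys the estimate for $H=0$. Hence

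$$\hat V(\bar U_1)\le\hat V(\bar U_2)\le\hat V(\bar U_1)+\bar U_2-\bar U_1.$$

The nonnegative function $\hat V(\bar U)-\bar U$ is therefore continuous and nonincreasing, and its zero set is an interval $[\hat U_c,\infty)$. The lower bound in (18) follows from Theorem 2(iii), after exchanging bow and stern if $H<0$. □

## 5. Examples

The values below are evaluations of (14), (17) and (18), with parameters in SI units.

*Ship I* is the example of [1], with

$$(m_{11},m_{22},m_{23})=(25.8,\ 33.8,\ 1.0115),\qquad (d_{11},d_{22},d_{23})=(0.9257,\ 2.8909,\ -0.2601).$$

Here $\sigma=2.384$, $\varepsilon=0.680$, $H=0.0134$ m/s and $U_c=0.764H$.

*Ship II* is the supply vessel of [11], with

$$(m_{11},m_{22},m_{23})=(5.3122,\ 8.2831,\ 0)\times10^6,\qquad (d_{11},d_{22},d_{23})=(5.0242,\ 27.229,\ -439.33)\times10^4.$$

Here $\sigma=3.476$, $\varepsilon=0.815$, $H=0.827$ m/s and $U_c=0.850H$. In this model, any positive yaw moment suffices to beat a straight run ahead at less than $0.70$ m/s.

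| $U/H$ | Ship I: $V^*/H$ | Ship I: $\cos\theta$ | Ship II: $V^*/H$ | Ship II: $\cos\theta$ |
|---|---|---|---|---|
| 0 | 0.340 | 0.68 | 0.448 | 0.72 |
| 0.25 | 0.436 | 0.76 | 0.525 | 0.78 |
| 0.50 | 0.563 | 0.86 | 0.623 | 0.85 |

For both ships the maximum in (18) equals one, so the critical value for variable thrust lies in $[U_c,H]$.

## 6. Conclusion

For constant thrust, we have found the top speed of the non-diagonal ship model under unrestricted steering, and the exact condition under which the straight course attains it. When weaving is faster, a yaw-moment bound $N\ge1$ costs a speed of order $N^{-1/3}$.

These results concern linear damping, and they do not charge for the work done by the yaw moment. Near-optimal weaving involves fast turns, for which a real hull would also experience nonlinear damping. For variable thrust, the critical value is only bounded by (18). Its exact value, and the top speed below it, remain open.
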